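# How weak can a significant bicluster be? The limits of polyhedral selective inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Sun and Taylor test whether a selected bicluster carries signal by conditioning on a polyhedral selection event. For a $k\times k$ block of mean $\mu$ in an $n\times n$ standard Gaussian matrix, they obtain full power when $\mu\gtrsim\sqrt{\log n/k}$. We determine how far this can be lowered when both the algorithm and the test are free to change. Let $k=n^{\beta+o(1)}$ be known, with $0<\beta<1$ and $\beta\notin\{2/3,3/4,4/5\}$. Over all polyhedral algorithms and all conditionally valid tests, the optimal rate is $\min\{\sqrt{\log n/k},\,n^{3/2}/k^{5/2}\}$. If the test must be valid for every mean matrix, as the truncated Gaussian test is, the second term becomes $n^2/k^3$. If the selection rule is unrestricted, it becomes the detection rate $n/k^2$. Thus for $\beta>2/3$, polyhedral conditioning costs a power of $n$ that no algorithm avoids.

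## 1 Introduction

Suppose a biclustering algorithm reads a matrix $X\in\mathbf R^{n\times n}$ and returns $k$ rows $I$ and $k$ columns $J$. We would like to certify that the returned submatrix contains signal. Following Lee, Sun and Taylor [12], we take

$$X=M+Z,\qquad M=\mu e_{I_0}e_{J_0}^T,\qquad \mu\ge0,\quad |I_0|=|J_0|=k, \tag{1.1}$$

where $e_I$ is the indicator vector of $I$ and $Z$ has independent $\mathcal N(0,1)$ entries. Write $x(I,J)=e_I^Txe_J$. The hypothesis is

$$H_0:\ M(I,J)=0. \tag{1.2}$$

The framework of [12] describes the outcome of the algorithm by linear inequalities in $X$ and controls the type 1 error conditionally on that polyhedron. For the largest average submatrix (LAS), the resulting test has power tending to one when $\mu=C\sqrt{2\log(n-k)/k}$ with $C>4$ [12, Theorem 2.5].

This is the minimax rate for *locating* the block, but it need not be the minimax rate for rejecting (1.2). When $k\gg\sqrt n$, even a random submatrix typically meets the block. The difficulty lies in the conditional guarantee, which must also hold when the block is present and the selected submatrix has missed it.

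Our main contribution is a lower bound that covers every algorithm and every test in the framework, regardless of running time. Throughout, $k=n^{\beta+o(1)}$, and $\beta\in(0,1)$ and the level $\alpha\in(0,1)$ are fixed. The critical signal strengths are as follows.

| Selection rule | Conditional validity required | $\beta^*$ | Rate for $\beta<\beta^*$ | Rate for $\beta>\beta^*$ |
|---|---|---|---|---|
| polyhedral | for every mean matrix | $4/5$ | $\sqrt{\log n/k}$ | $n^2/k^3$ |
| polyhedral | in model (1.1) | $3/4$ | $\sqrt{\log n/k}$ | $n^{3/2}/k^{5/2}$ |
| arbitrary | in model (1.1) | $2/3$ | $\sqrt{\log n/k}$ | $n/k^2$ |

If $\mu$ is of smaller order than the rate, every procedure in the class has power at most $\alpha+o(1)$, averaged over the location of the block. If $\mu$ is of larger order, some procedure has power tending to one at every location. For $\beta<\beta^*$, the LAS test of [12] is such a procedure.

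After reviewing related work, we proceed in three steps.

1. Section 2 proves the first two rows. The main lower bound is Theorem 2.4, whose key estimate is proved in the appendix.
2. Section 3 gives a new test for the row/column sum algorithm of [12]. For $\beta>3/4$ it is optimal up to a factor $\sqrt{\log n}$.
3. Section 4 alters that algorithm on an event of probability $2/n$. The altered rule is not polyhedral, and it attains the third row.

### 1.1 Related work

The localization rate is due to Balakrishnan et al. [1], and sharp constants appear in [3]. These results do not bound the power of tests of (1.2).

The detection boundary of Butucea and Ingster [2] does, because a valid test of (1.2) has level $\alpha$ under $M=0$. It gives the lower bound in the third row of the table, and it is the best previous lower bound we know for any row. Recent refinements [9, 11] also concern detection. Our bounds exceed it by a power of $n$ when $\beta>2/3$.

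The cost of conditioning has mostly been studied for a given selection rule. Fithian, Sun and Taylor [6] derive optimal conditional tests, and explain that finer conditioning or a saturated model can lose power. Kivaranovic and Leeb [10] show that polyhedral intervals often have infinite expected length. Goeman and Solari [7] show that unconditional multiple testing procedures are at least as powerful as conditional ones. Here we optimize over the selection rule as well, and find the resulting loss in the minimax rate.

## 2 Lower bounds for the polyhedral framework

### 2.1 Selection rules and tests

A *selection rule* draws a report $\omega$ with density $w_\omega(X)$ with respect to a fixed $\sigma$-finite measure. The report is everything we condition on. It determines the output $(I,J)$, with $|I|=|J|=k$. If $X$ has law $P$, its law given the report is

$$P^\omega(dx)\propto w_\omega(x)P(dx).$$

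We call the rule *log-concave* if every $w_\omega$ is a log-concave function of $x$. Our lower bounds hold for all such rules. They include:

- every polyhedral rule, where $w_\omega$ is a multiple of the indicator of a polyhedron, and in particular LAS, greedy search with restarts, and the row/column sum algorithm of [12];
- polyhedral rules applied after adding log-concave noise, as in [15], by Prékopa's theorem;
- any algorithm applied to such a noisy copy of $X$, if we condition on the copy.

Let $P_M=\mathcal N(M,\mathrm{Id})$. A test $\varphi(\omega,X)\in[0,1]$ is *valid* if $P_M^\omega\varphi\le\alpha$ for every report and every $M$ of the form (1.1) satisfying (1.2). It is *fully valid* if this holds for every $M\in\mathbf R^{n\times n}$ satisfying (1.2). The truncated Gaussian tests of [12] are fully valid.

*Power* means the rejection probability when $(I_0,J_0)$ is uniformly random. The procedures we construct have the same power at every location. Norms of matrices are Frobenius norms, and

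$$\rho=k/n,\qquad h=k^2/n,\qquad \theta=\mu\sqrt k,\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$

We first record that log-concave conditioning never makes two Gaussians easier to distinguish. A more general version is known in differential privacy [8].

**Lemma 2.1.** *If $w_\omega$ is log-concave, then for all $M,M'$ and every test,*
$$\Phi^{-1}(P_M^\omega\varphi)\le\Phi^{-1}(P_{M'}^\omega\varphi)+\|M-M'\|.$$

*Proof.* Let $e$ be the unit vector along $M-M'$, and let $f(s)=P^\omega_{M'+se}\varphi$. Then $f'(s)=\mathrm{Cov}(\varphi,\langle e,X\rangle)$. By the theorems of Prékopa and Caffarelli [4], $\langle e,X\rangle$ is distributed as $\psi(g)$, with $g\sim\mathcal N(0,1)$ and $\psi$ increasing and 1-Lipschitz.

Among tests with mean $f$, the covariance is largest for $\mathbf 1\{g>z\}$, where $z=-\Phi^{-1}(f)$. Since $g-\psi(g)$ is nondecreasing,
$$f'\le\mathrm{Cov}(\mathbf 1\{g>z\},g)=\Phi'(\Phi^{-1}(f)).$$
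Integrating proves the claim. ∎

The overlap $a$ of a fixed $k$-set with a uniformly random $k$-set is hypergeometric, so

$$\mathbf Ee^{\lambda a}\le\exp\{(e^\lambda-1)\mathbf Ea\}. \tag{2.1}$$

For subsets of $[n]$ we have $\mathbf Ea=h$. Let $\bar P$ be the law of $X$ when $(I_0,J_0)$ is uniform, and let $a,b$ be independent overlaps. By convexity, $e^{\mu^2a}-1\le(a/k)(e^{\theta^2}-1)$. Applying (2.1) twice gives the second moment bound behind [2]:

$$1+\chi^2(\bar P\,\|\,P_0)=\mathbf Ee^{\mu^2ab}\le\exp\big\{h\big(e^{\rho(e^{\theta^2}-1)}-1\big)\big\}. \tag{2.2}$$

The right side tends to one if $\beta<2/3$ and $\theta\le c_\beta\sqrt{\log n}$ with $c_\beta$ small. It also tends to one if $\beta>2/3$ and $\mu=o(n/k^2)$. In both cases every valid test, after any selection rule, has power at most $\alpha+o(1)$. In the remaining lower bounds we may therefore assume $\beta\ge2/3$.

### 2.2 Tests that are valid for every mean

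Consider a log-concave rule and a fully valid test. Put $\hat a=|I\cap I_0|$ and $\hat b=|J\cap J_0|$. The matrix $M-(\mu\hat a\hat b/k^2)e_Ie_J^T$ satisfies (1.2), so Lemma 2.1 gives

$$\text{power}\le\mathbf E\,\Phi(\mu\hat a\hat b/k-z_\alpha). \tag{2.3}$$

To bound the overlaps, compare the law of $(I_0,X,\omega)$ with the law in which $X\sim P_0$ is independent of $I_0$. The likelihood ratio has second moment $\mathbf Ee^{\theta^2b}$. Under the second law, $\hat a$ is hypergeometric. Cauchy–Schwarz and (2.1) give, for $x\ge1$,

$$\mathbf{Pr}(\hat a\ge xh)^2\le\exp\{h(e^{\theta^2}-1)-h(x\log x-x+1)\},$$

and the same holds for $\hat b$. Let $u=\mu h^2/k=\theta k^{5/2}/n^2$.

If $2/3\le\beta<4/5$, take $x=e^{\theta^2+2}$. With probability tending to one, $\mu\hat a\hat b/k\le ue^{2\theta^2+4}$. This tends to zero when $\theta\le c\sqrt{\log n}$ and $2c^2<2-5\beta/2$.

If $\beta>4/5$ and $u$ is bounded, then $\theta\to0$ and we may take any fixed $x>1$. Hence $\mu\hat a\hat b/k\le u+o_P(1)$. Conversely, choose $(I,J)$ uniformly without looking at the data, and reject when $X(I,J)/k>z_\alpha$. This test is fully valid, and $\hat a/h,\hat b/h\to1$ in probability. We have proved the following.

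**Theorem 2.2.** *Consider log-concave selection rules with fully valid tests.*

*(a) If $\beta<4/5$, there is $c_\beta>0$ such that the power is at most $\alpha+o(1)$ whenever $\mu\le c_\beta\sqrt{\log n/k}$.*

*(b) If $\beta>4/5$ and $\mu=u\,n^2/k^3$ with $u$ bounded, the best possible power is $\Phi(u-z_\alpha)+o(1)$. It is attained by selecting a submatrix at random.*

### 2.3 Tests that are valid in the submatrix model

The null matrix used above is not of the form (1.1), and a test that exploits (1.1) can do better. Let

$$t=\mu k^{5/2}/n^{3/2}=\mu h\sqrt\rho.$$

Choose $(I,J)$ at random again, and reject when

$$\min\{X(I,[n]),\,X([n],J)\}>z_\alpha\sqrt{kn}. \tag{2.4}$$

Under (1.1) and (1.2), one of the two sums has mean zero, so the test is valid. Given the index sets, the standardized sums have means $t\hat a/h$ and $t\hat b/h$ and correlation $\rho$. For $\beta>1/2$ the power is therefore $\Phi(t-z_\alpha)^2+o(1)$.

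We now show that no log-concave rule improves on this rate when $\beta>3/4$. Let $\bar P_I$ be the law of $X$ when $(I_0,J_0)$ is uniform subject to $I_0\cap I=\emptyset$. It is a mixture of null distributions for every report with row set $I$. Its mean is

$$m_I=\frac{\mu k^2}{n(n-|I|)}\,e_{I^c}e_{[n]}^T.$$

Let $Q_I=\mathcal N(m_I,\mathrm{Id})$, and write $m,Q$ for the case $I=\emptyset$. For $|I|=k$,

$$\|m_I-m\|^2=t^2/(1-\rho). \tag{2.5}$$

We want to replace both mixtures by these Gaussians and apply Lemma 2.1. Closeness of $\bar P_I$ to $Q_I$ in total variation is not enough, because the event that $I$ is selected is exponentially rare. The key estimate says that the approximation survives the conditioning.

**Proposition 2.3.** *Assume one of the following.*

*(a) $2/3\le\beta<3/4$ and $\theta\le c_\beta\sqrt{\log n}$, for a sufficiently small $c_\beta>0$.*

*(b) $\beta>3/4$ and $t$ is bounded.*

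*Then $\mathrm{TV}(\bar P,Q)\to0$. Moreover, uniformly over log-concave rules,*
$$\mathbf E_Q\,d_\omega\to0,\qquad d_\omega=\mathrm{TV}\big(\bar P^{\,\omega}_{I(\omega)},\,Q^\omega_{I(\omega)}\big),$$
*where the expectation is over the report generated from $X\sim Q$.*

The proof is in the appendix. Given the proposition, validity implies $\bar P_I^{\,\omega}\varphi\le\alpha$, and hence $Q_I^\omega\varphi\le\alpha+d_\omega$. Lemma 2.1 and (2.5) yield

$$\text{power}\le\mathbf E_Q\,\Phi\Big(\Phi^{-1}\big(\min\{1,\alpha+d_\omega\}\big)+\frac t{\sqrt{1-\rho}}\Big)+o(1)=\Phi(t-z_\alpha)+o(1).$$

In case (a), $t=\theta k^2/n^{3/2}\to0$. Together with (2.2) and (2.4), this gives our main result.

**Theorem 2.4.** *Consider log-concave selection rules with valid tests.*

*(a) If $\beta<3/4$, there is $c_\beta>0$ such that the power is at most $\alpha+o(1)$ whenever $\mu\le c_\beta\sqrt{\log n/k}$.*

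*(b) If $\beta>3/4$ and $\mu=t\,n^{3/2}/k^{5/2}$ with $t$ bounded, the best possible power lies between $\Phi(t-z_\alpha)^2-o(1)$ and $\Phi(t-z_\alpha)+o(1)$.*

Part (b) determines the optimal asymptotic type 2 error within a factor of two.

**Remark 2.5.** A confidence interval for $M(I,J)$ with conditional coverage $1-\alpha$ defines a valid test. In the setting of part (a), every such interval contains zero with probability at least $1-\alpha-o(1)$. For $2/3<\beta<3/4$, this includes signals that exceed the detection boundary by a power of $n$.

## 3 A better largest row/column sum test

A randomly chosen submatrix is of little practical interest. We show that nearly the same rate is available for the algorithm of [12, Section 4.2], which returns the $k$ rows $\hat I$ and the $k$ columns $\hat J$ with the largest sums.

The standardized row sums $r_i=X(\{i\},[n])/\sqrt n$ are independent with unit variance. They have mean $s=\mu k/\sqrt n$ on $I_0$ and mean zero elsewhere. They are independent of the centered column sums, and hence of $\hat J$.

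Let $\tau=\max_{i\notin\hat I}r_i$ and $H=-\log(1-\Phi)$, and define

$$F_{\rm row}=\sum_{i\in\hat I}\{H(r_i)-H(\tau)\}.$$

Define $F_{\rm col}$ in the same way. These are Fisher combinations of selection-adjusted p-values, a construction also used in [13].

Given $\hat I$, $\hat J$ and the unselected row sums, the selected row sums are independent Gaussians truncated to $(\tau,\infty)$. If $\mu=0$ or $\hat I\cap I_0=\emptyset$, the summands are therefore independent standard exponentials.

**Theorem 3.1.** *Reject when $\min\{F_{\rm row},F_{\rm col}\}$ exceeds the $1-\alpha$ quantile of $\mathrm{Gamma}(k,1)$. This test is valid given $(\hat I,\hat J)$ for all $n>k$. If $\beta>2/3$ and $\mu\gg\sqrt{\log n}\;n^{3/2}/k^{5/2}$, its power tends to one.*

*Proof.* Under (1.2), one of the two statistics is conditionally $\mathrm{Gamma}(k,1)$. This proves validity.

For the power, note that $|\hat I\cap I_0|$ increases with $s$ and is hypergeometric at $s=0$. Also, $\tau$ lies between the $(k+1)$st largest and the largest of the null row sums. So with probability tending to one, $|\hat I\cap I_0|\ge h/2$ and $1\le\tau\le2\sqrt{\log n}$.

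Condition as above. For $i\in\hat I\cap I_0$, the summand has hazard rate $H'(r-s)/H'(r)\le1$ at the point $H(r)-H(\tau)$. For $r\ge0$ we have $r\le H'(r)\le r+1$ and $H''(r)\ge1/2$. It follows that the hazard rate is at most $1-\epsilon$ on $[0,1]$, where
$$\epsilon=\frac{\min\{s,1\}}{6\sqrt{\log n}}.$$
The summand thus dominates a variable with survival function $e^{-x+\epsilon\min\{x,1\}}$. That variable has mean at least $1+\epsilon/2$ and bounded variance.

Hence $F_{\rm row}\ge k+h\epsilon/4-O_P(\sqrt k)$, while the critical value is $k+O(\sqrt k)$. Finally,
$$\frac{h\epsilon}{\sqrt k}=\frac{\min\{t,\,k^{3/2}/n\}}{6\sqrt{\log n}}\to\infty.$$
The same argument applies to $F_{\rm col}$. ∎

The guarantee for the same algorithm in [12, Theorem 4.1] requires $\mu\gtrsim\sqrt{n\log n}/k$. By asking for validity only in model (1.1), Theorem 3.1 lowers this rate by a factor $k^{3/2}/n$.

## 4 Beyond polyhedral selection

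Theorem 2.4 fails for general selection rules. Modify the algorithm of Section 3 as follows:

- with probability $1/n$, replace $\hat I$ by a uniformly random $k$-set;
- with probability $1/n$, replace $\hat J$ instead;
- otherwise keep both.

The report is the final pair $(I,J)$ alone. Let $\Sigma=X([n],[n])/n\sim\mathcal N(\mu h,1)$.

**Theorem 4.1.** *Let $\beta>1/2$. Reject when $(I,J)=(\hat I,\hat J)$ and $\Sigma>1+z_{\alpha/2}$. For all sufficiently large $n$, this test is valid given $(I,J)$. Its power tends to one if $\mu\gg n/k^2$.*

*Proof.* The power is at least $(1-2/n)\Phi(\mu h-1-z_{\alpha/2})$.

For validity, note that $\hat I$, $\hat J$ and $\Sigma$ are independent. If $\mu h\le1$, the conditional rejection probability is at most $(\alpha/2)/(1-2/n)\le\alpha$.

Now let $\mu h>1$, so that $s>h^{-1/2}$. By symmetry, assume $I\cap I_0=\emptyset$. The report $(I,J)$ has probability at least $n^{-1}\binom nk^{-1}\mathbf{Pr}(\hat J=J)$. The conditional rejection probability is therefore at most $n\binom nk\mathbf{Pr}(\hat I=I)$. It suffices to show

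$$\binom nk\mathbf{Pr}(\hat I=I)\le e^{-\sqrt h/4}. \tag{4.1}$$

The left side decreases with $s$, so take $s=h^{-1/2}\le1$.

Condition on $\hat I=I$. Let $\tau=\max_{I^c}r$ and $\tau'=\min_Ir$, so that $\tau\le\tau'$. Fix $i\in I$ and $i'\in I_0$. A standard Gaussian has mean excess at least $1/2$ over any threshold that is at most 1. Therefore
$$\mathbf E[r_i-\tau]\ge\tfrac12\mathbf{Pr}(\tau\le0),\qquad \mathbf E[\tau'-r_{i'}]\ge\tfrac12\mathbf{Pr}(\tau'\ge0).$$
Both differences are at most $r_i-r_{i'}$, and one of the two events always occurs. Thus $\mathbf E[r_i-r_{i'}\mid\hat I=I]\ge1/4$.

Let $f(j)$ be the probability that $\hat I$ equals a given set meeting $I_0$ in $j$ rows. Move the signal from $j$ rows $K'\subset I_0$ to $j$ rows $K\subset I$. A change of measure and Jensen's inequality give
$$\frac{f(j)}{f(0)}=\mathbf E\Big[e^{s(\sum_Kr-\sum_{K'}r)}\,\Big|\,\hat I=I\Big]\ge e^{sj/4}.$$
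With $a$ hypergeometric, $1=\binom nk\mathbf Ef(a)\ge\binom nkf(0)e^{sh/4}$. This is (4.1). ∎

## 5 Conclusion

Within the polyhedral framework, the rate $\sqrt{\log n/k}$ of [12] is optimal for $\beta<3/4$. Among fully valid tests it is optimal for $\beta<4/5$. Above these exponents it can be improved polynomially, to the rates found here and no further. For $\beta>2/3$, reaching the detection rate with a conditional guarantee requires a selection rule that is not log-concave.

We have not determined the best constants $c_\beta$, or the logarithmic factors at the three boundary exponents.

## Appendix A: Proof of Proposition 2.3

Let $R_I=d\bar P_I/dQ_I$. The gradient of $\log R_I$ is the posterior mean of $M$ minus its prior mean. We show that this gradient is small even when $I$ is chosen from the data. A logarithmic Sobolev inequality then controls the conditional laws.

### A.1 Parameters

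We assume that $\mu>0$ and that $n$ is large. Constants $C$ do not depend on $n$ or on the rule. Set

$$\ell=\log n,\quad \eta=\tfrac1{20}\min\{|2\beta-\tfrac32|,\,1-\beta\},\quad D=n^\eta,\quad \delta=\lceil hD\rceil,\quad c_\beta=\eta/80.$$

Let $T=40\sqrt\ell$ in case (a) and $T=D^2$ in case (b). Put $\zeta=e^{2\theta T}-1$.

Since $t/\theta=k^2/n^{3/2}$, in case (a) we have $t\le D^{-19}$ and $\zeta\le D$. In case (b) we have $\theta\le D^{-19}$ and $\zeta\le D^{-16}$. In both cases,

$$\theta\le c_\beta\sqrt\ell,\qquad \rho\le D^{-19},\qquad \theta t\le D^{-18},\qquad h+\sqrt{k\ell}=o(\delta). \tag{A.1}$$

The last relation uses $\beta\ge2/3$. For a sufficiently large absolute constant $C_0$, define

$$\Delta=C_0\big\{\ell+h\rho\,(\ell D^2/T^2+D\zeta+D\zeta^2)\big\}.$$

Using $\mu^2h=\theta^2\rho$ and $\mu^2h^2\rho=t^2$, we obtain

$$\Delta=o(h),\qquad \mu^2h\Delta\to0. \tag{A.2}$$

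Write $h_I=k^2/(n-|I|)$. Every mean matrix $M$ in the mixture $\bar P_I$ satisfies

$$\langle M,m_I\rangle=\|m_I\|^2=\mu^2h_Ih. \tag{A.3}$$

### A.2 The unconditional approximation

**Lemma A.1.** *We have $\mathrm{TV}(\bar P,Q)\to0$. Also, there is a set $\Omega$ with $Q(\Omega)\to1$ on which $d\bar P_I/dQ\ge e^{-C\sqrt{k\ell}}$ for all $k$-sets $I$.*

*Proof.* Let $|I|\in\{0,k\}$. Let $a,b$ be the row and column overlaps of two independent blocks drawn from the prior defining $\bar P_I$. Put $Y=\mu^2(ab-h_Ih)$, which has mean zero. By (A.3),

$$\mathbf E_{Q_I}R_I^2=\mathbf Ee^Y,\qquad \mathbf E_{Q_I}\|\nabla R_I\|^2=\mathbf EYe^Y\le\mathbf Ee^{2Y}-\mathbf Ee^Y.$$

We claim that $\mathbf Ee^{2Y}\to1$. By (2.1), $\log\mathbf E[e^{2\mu^2ab}\mid a]\le h(e^{2\mu^2a}-1)$.

For $a\le\delta$, this is at most $2\mu^2ha+4\mu^4h\delta^2$. Since $\mu^4h^3=\theta^2t^2$, another use of (2.1) bounds the contribution of this range to $\mathbf Ee^{2Y}$ by $\exp(C\theta^2t^2D^2)=1+o(1)$.

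For $a>\delta$, convexity bounds the same logarithm by $\rho e^{2\theta^2}a\le a$. This range contributes at most $e^{-\delta}\mathbf Ee^{2a}\le e^{-\delta+Ch}=o(1)$. The claim follows.

Thus $R_I\to1$ and $\nabla R_I\to0$ in $L^2(Q_I)$. Taking $I=\emptyset$ gives the first assertion.

For the second, we use a convexity argument familiar from spin glasses [14]. The set $K_I=\{R_I\ge1/2,\ \|\nabla R_I\|\le1/2\}$ has $Q_I$-probability at least $1/2$. Since $\log R_I$ is convex,
$$\log R_I(x)\ge-1-\mathrm{dist}(x,K_I).$$
By Gaussian concentration, this distance exceeds $2\sqrt{k\ell}+\|m_I-m\|$ with $Q$-probability at most $n^{-2k}$. By (2.5), $\log(dQ_I/dQ)$ is Gaussian under $Q$ with bounded mean and variance. It is therefore below $-C\sqrt{k\ell}$ with probability at most $n^{-2k}$. A union bound over the at most $n^k$ sets $I$ finishes the proof. ∎

### A.3 Weighted sampling

Given positive weights $(\gamma_i)_{i\in U}$, a *weighted $k$-sample* is a $k$-set $S\subset U$ drawn with probability proportional to $\prod_{i\in S}\gamma_i$. Let $p_i=\mathbf{Pr}(i\in S)$, and let
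$$W=\min_{|S|=k}\ \sum_{i\in U\setminus S}\gamma_i.$$

**Lemma A.2.** *A weighted $k$-sample has the following properties.*

*(i) $p_i\le k\gamma_i/(W+k\gamma_i)$, and $\mathbf{Pr}(K\subset S)\le\prod_{i\in K}(k\gamma_i/W)$ for every $K\subset U$.*

*(ii) $\mathbf{Pr}(i,j\in S)\le p_ip_j$ for $i\ne j$.*

*(iii) For $k'\le k$, a weighted $k'$-sample and a weighted $k$-sample can be coupled so that the first is contained in the second.*

*Proof.* Exchanging $i$ and $j$ gives
$$\gamma_j\mathbf{Pr}(i\in S,\,j\notin S)=\gamma_i\mathbf{Pr}(i\notin S,\,j\in S).$$
Summing over $j$ gives $Wp_i\le k\gamma_i(1-p_i)$. For $i\in K$, the same exchange gives $W\,\mathbf{Pr}(K\subset S)\le k\gamma_i\mathbf{Pr}(K\setminus\{i\}\subset S)$. This proves (i).

Part (ii) is equivalent to Newton's inequality $\sigma_{k-2}\sigma_k\le\sigma_{k-1}^2$ for the elementary symmetric polynomials of the other weights.

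For (iii), a weighted sample is a vector of independent Bernoulli variables conditioned on its sum. Efron's theorem [5] says that this law is stochastically increasing in the sum, and Strassen's theorem supplies the coupling. ∎

### A.4 Two resampling steps flatten the posterior

Fix a matrix $x$, a $k$-set of rows $A$, and sets $U,V\subset[n]$. Independently for $l=1,2$:

1. draw a $k$-set $\tilde B^l\subset V$ with probability proportional to $e^{\mu x(A,\tilde B^l)}$;
2. draw a $k$-set $A^l\subset U$ with probability proportional to $e^{\mu x(A^l,\tilde B^l)}$.

Call $A$ *regular for $x$* if, for all $U,V$ of size at least $n-k$,

$$\mathbf E|A^1\cap A^2|^2\le\big(k^2/|U|+\Delta\big)^2. \tag{A.4}$$

A set of columns is regular for $x$ if it is a regular set of rows for $x^T$.

**Lemma A.3.** *In model (1.1), $I_0$ is regular for $X$ with probability at least $1-e^{-\delta}$. The same holds for $J_0$.*

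*Proof.* Fix $A=I_0$ and $J_0$. The variables $y_j=X(A,\{j\})/\sqrt k$ are independent Gaussians with unit variance and means in $\{0,\theta\}$. We may represent

$$X_{ij}=G_{ij}+\mathbf 1\{i\in A\}\big(y_j/\sqrt k-G(A,\{j\})/k\big),$$

where $G$ is a standard Gaussian matrix independent of $y$. Write $G_i$ for its $i$th row, and put $g_i(B)=X(\{i\},B)/\sqrt k$. Let $\kappa$ be the law of a weighted $k$-sample from $[n]$ with weights $e^{\theta y_j}$. It depends only on $y$.

Steps 1–3 discard finitely many events for $(y,G)$, each of probability at most $n^{-\delta}$. None of these events depends on $U$ or $V$.

*Step 1: removing the dependence on $V$.* We may assume that at most $\delta$ of the $y_j$ exceed $3\sqrt\ell$, since each does so with probability at most $n^{-2}$. We may also assume that at least $n/3$ of them are positive. Then $W\ge n/4$ in Lemma A.2(i). For every set $J$ with $|J|\le k$,

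$$\kappa(|B\cap J|>2\delta)\le\binom k\delta\big(4\rho e^{3\theta\sqrt\ell}\big)^\delta\le\big(4e\,n^{3c_\beta}/D\big)^\delta\le e^{-\delta}. \tag{A.5}$$

Call a $k$-set $\tilde B$ a *neighbor* of $B$ if $|\tilde B\setminus B|\le2\delta$. Each set has at most $n^{5\delta}$ neighbors.

If $B\sim\kappa$, then given $B\setminus V$, the set $B\cap V$ is a weighted sample from $V$. By Lemma A.2(iii), it extends to a weighted $k$-sample from $V$. We generate $\tilde B^1,\tilde B^2$ in this way from independent $B^1,B^2\sim\kappa$. By (A.5), with probability at least $1-3e^{-\delta}$, each $\tilde B^l$ is a neighbor of $B^l$ and $|B^1\cap B^2|\le2\delta$.

*Step 2: few rows have large sums.* Put
$$\Lambda=\tfrac1{200}\min\{kT^2/\delta,\ \delta\},\qquad N=\lceil12\delta\ell/\Lambda\rceil\le C\ell\,(1+h\rho D^2/T^2).$$
Then $\Lambda/\ell\to\infty$ and $N=o(h)$. Among $n$ independent events of probability at most $e^{-\Lambda}$, more than $N$ occur with probability at most

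$$(ne^{-\Lambda})^N\le n^{-6\delta}. \tag{A.6}$$

Call row $i$ *exceptional* if $\kappa(|G_ie_B|>T\sqrt k/2)>2n^{-5}$. Given $y$, these events are independent across rows.

To bound their probability, draw $q=\lfloor k/(2\delta)\rfloor$ independent sets from $\kappa$. By (A.5), all pairwise overlaps are at most $2\delta$, except with probability $q^2e^{-\delta}$. When they are, the sum of the $q$ variables $G_ie_B$ has variance at most $2qk$. Therefore
$$\mathbf E\big[\kappa(G_ie_B>T\sqrt k/2)^q\,\big|\,y\big]\le e^{-qT^2/16}+q^2e^{-\delta}.$$
By Markov's inequality and symmetry, a row is exceptional with probability at most
$$2n^{5q}\big(e^{-qT^2/16}+q^2e^{-\delta}\big)\le e^{-\Lambda}.$$
Here we used $T^2\ge1600\ell$ and $q\ell=o(\delta)$. By (A.6), we may assume that at most $N$ rows are exceptional.

Next let $d\in\{0,\pm1\}^n$ have at most $4\delta$ nonzero entries. Then
$$\mathbf{Pr}(|G_id|>T\sqrt k/4)\le2e^{-kT^2/(128\delta)}\le e^{-\Lambda}.$$
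There are at most $n^{5\delta}$ such vectors. By (A.6), we may assume that for each of them, at most $N$ rows exceed this threshold.

Finally, $g_i(B)-G_ie_B/\sqrt k$ vanishes for $i\notin A$. For $i\in A$, it is a Gaussian variable that does not depend on $i$, with mean in $[0,\theta]$ and variance $2/k$. By a union bound, we may assume that its absolute value is at most $5\sqrt\ell\le T/8$ for all $k$-sets $B$.

Combining these three facts, a set $B\sim\kappa$ has the following property with probability at least $1-2n^{-4}$:

$$\#\{i:\ |g_i(\tilde B)|>T\}\le2N\quad\text{for every neighbor $\tilde B$ of $B$.} \tag{A.7}$$

*Step 3: averaging over rows.* Let $[g]_T$ denote $g$ clipped to $[-T,T]$. Define
$$v(g)=e^{\theta[g]_T}/\bar\gamma-1,$$
where the constant $\bar\gamma$ is chosen so that $v$ has mean zero under $\mathcal N(0,1)$. Then $v>-1$ and $|v|\le\zeta$.

Condition on $y$ and on $B^1,B^2$ with $|B^1\cap B^2|\le2\delta$. This leaves $G$ standard Gaussian. Fix neighbors $\tilde B^1,\tilde B^2$, and write $v_i^l=v(g_i(\tilde B^l))$.

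For $i\notin A$, the pairs $(g_i(\tilde B^1),g_i(\tilde B^2))$ are independent standard Gaussian pairs with correlation in $[0,6\delta/k]$. Expanding $v$ in Hermite polynomials gives $\mathbf Ev_i^1v_i^2\le6\delta\zeta^2/k$. Apply Hoeffding's inequality to these rows, and bound the $k$ rows of $A$ trivially. This gives

$$\Big|\sum_{i=1}^nv_i^l\Big|\le2kD\zeta\quad(l=1,2),\qquad \sum_{i=1}^nv_i^1v_i^2\le9kD\zeta^2, \tag{A.8}$$

except with probability $5e^{-hD^2/2}$.

A union bound over pairs of neighbors raises the failure probability to at most $5n^{10\delta}e^{-hD^2/2}\le n^{-\delta-4}$. By Markov's inequality, we may therefore assume the following about $(y,G)$: with probability at least $1-n^{-4}$ over $B^1,B^2$, either their overlap exceeds $2\delta$, or (A.8) holds for all their neighbors.

*Step 4: the overlap.* Fix a pair $(y,G)$ that has not been discarded, and any $U,V$ of size at least $n-k$. By Steps 1–3, with probability at least $1-6n^{-4}$, the sampled sets $\tilde B^1,\tilde B^2$ satisfy (A.8), and there is a set $\mathcal E$ of at most $4N$ rows outside which $|g_i(\tilde B^l)|\le T$ for both $l$.

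The set $A^l$ is a weighted $k$-sample from $U$ with weights $e^{\theta g_i(\tilde B^l)}/\bar\gamma$. Outside $\mathcal E$ these weights equal $1+v_i^l$. Removing $O(k)$ terms changes the sums in (A.8) by $O(k\zeta)$ and $O(k\zeta^2)$ respectively. Hence
$$W\ge|U|-k-4N-3kD\zeta.$$
By Lemma A.2(i), the inclusion probabilities satisfy
$$p_i^l\le\frac{k(1+v_i^l)}{|U|-4N-4kD\zeta}\qquad(i\in U\setminus\mathcal E).$$
Since $\rho D(\zeta+\zeta^2)\to0$, it follows that

$$\Pi:=\sum_{i\in U}p_i^1p_i^2\le4N+\frac{k^2\{|U|+CkD(\zeta+\zeta^2)\}}{(|U|-4N-4kD\zeta)^2}\le\frac{k^2}{|U|}+C\{N+h\rho D(\zeta+\zeta^2)\}.$$

By Lemma A.2(ii), the conditional second moment of $|A^1\cap A^2|$ is at most $\Pi+\Pi^2$. The remaining event contributes at most $6k^2n^{-4}\le1$. This proves (A.4) when $C_0$ is large enough. Transposing gives the statement for $J_0$. ∎

### A.5 Conditioning on the report

Fix a $k$-set $I$. In the mixture $\bar P_I$, the posterior law $\nu_x$ of the block $(A,B)$ is proportional to $e^{\mu x(A,B)}$, on $k$-sets $A\subset I^c$ and $B\subset[n]$. Let $\varepsilon_I(x)$ be the posterior probability that $A$ or $B$ is not regular for $x$. Let $a,b$ now denote the overlaps of two independent draws from $\nu_x$.

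The two resampling steps, with $V=[n]$ and $U=I^c$, are Gibbs updates for $\nu_x$. They preserve the law of $A$. By Jensen's inequality and (A.4),

$$\mathbf E_{\nu_x}a^2=\big\|\mathbf E_{\nu_x}e_Ae_A^T\big\|^2\le\mathbf E_{\nu_x}\big\|\mathbf E[e_{A^1}e_{A^1}^T\mid A]\big\|^2\le(h_I+\Delta)^2+k^2\varepsilon_I(x).$$

Transposing, with $V=I^c$ and $U=[n]$, gives $\mathbf E_{\nu_x}b^2\le(h+\Delta)^2+k^2\varepsilon_I(x)$.

Now $\nabla\log R_I(x)=\mu\,\mathbf E_{\nu_x}e_Ae_B^T-m_I$. By (A.3) and Cauchy–Schwarz,

$$\|\nabla\log R_I(x)\|^2=\mu^2(\mathbf E_{\nu_x}ab-h_Ih)\le C\mu^2h\Delta+C\mu^2k^2\sqrt{\varepsilon_I(x)}. \tag{A.9}$$

Consider a report $\omega$ with row set $I$. The measure $Q_I^\omega$ has a log-concave density with respect to a Gaussian with identity covariance. By Caffarelli's theorem [4], it is a 1-Lipschitz image of that Gaussian, so it satisfies the Gaussian logarithmic Sobolev inequality. The density of $\bar P_I^{\,\omega}$ with respect to $Q_I^\omega$ is proportional to $R_I$. Pinsker's inequality and (A.9) give

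$$4d_\omega^2\le2\,\mathrm{KL}(\bar P_I^{\,\omega}\,\|\,Q_I^\omega)\le\bar P_I^{\,\omega}\|\nabla\log R_I\|^2\le C\mu^2h\Delta+C\mu^2k^2\sqrt{\bar P_I^{\,\omega}\varepsilon_I}. \tag{A.10}$$

It remains to average the last term over reports. Call $\omega$ *typical* if $Q^\omega(\Omega)\ge1/2$. By Lemma A.1, the report is typical with $Q$-probability tending to one, uniformly over rules. For typical reports,
$$\int w_\omega\,d\bar P_I\ge\tfrac12e^{-C\sqrt{k\ell}}\int w_\omega\,dQ.$$

Let $\mathcal B$ be the event that $I_0$ or $J_0$ is not regular for $X$. A uniform $k$-set misses $I$ with probability at least $e^{-2h}$. So the prior defining $\bar P_I$ is at most $e^{2h}$ times the uniform prior. For typical $\omega$, this gives
$$\bar P_I^{\,\omega}\varepsilon_I\le2e^{2h+C\sqrt{k\ell}}\ \frac{\mathbf E[\mathbf 1_{\mathcal B}\,w_\omega(X)]}{\int w_\omega\,dQ},$$
where the expectation is in model (1.1) with a uniformly random block.

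Under $Q$, the report has density $\int w_\omega\,dQ$. Integrating over reports, and using Lemma A.3 and (A.1),
$$\mathbf E_Q\big[\mathbf 1\{\omega\text{ typical}\}\,\bar P_I^{\,\omega}\varepsilon_I\big]\le4e^{2h+C\sqrt{k\ell}-\delta}\le e^{-\delta/2}.$$

Substituting into (A.10) yields
$$\mathbf E_Q\,d_\omega^2\le o(1)+C\mu^2h\Delta+C\mu^2k^2e^{-\delta/4}.$$
This tends to zero by (A.2), which proves Proposition 2.3. ∎
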